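\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{Efficient estimation of service value parameters for a queue with unobserved balking and an unknown service-time distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers at a single-server queue compare a random service value with a threshold that grows with the queue length. Those who balk leave no record, and the manager sees only the successive queue lengths, without time stamps. Podorojnyi and Ravner studied consistency and asymptotic normality of the maximum likelihood estimator of the value parameters, for exponential service times and a known arrival rate. We remove both requirements. With the arrival rate and the service-time distribution unknown, we construct a maximum likelihood estimator that needs no tuning and is strongly consistent, asymptotically normal at the parametric rate, and semiparametrically efficient. Its likelihood ratio statistic has a chi-square limit. Our identifiability condition is necessary and does not involve the service-time distribution. For exponential and hyperexponential values, the results hold for every service-time distribution with a finite mean. In the original model, we also show that the critical moment of the score envelope for asymptotic normality is the second.
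\end{abstract}

\section{Introduction}

To price a congested service, a manager needs to know how customers value it. This is hard to learn when customers who decline to join are never seen. Podorojnyi and Ravner \cite{PR} showed how to estimate a parametric value distribution from a very modest record, the order in which admissions and departures occur.

Their likelihood treats the successive queue lengths as a birth--death chain, which requires exponential service times. It also uses the total arrival rate, which counts the unseen customers. If service is not exponential, the queue lengths in general do not form a Markov chain, and the estimator can converge to a wrong value (Remark~\ref{rem:bias}). Moreover, a record without time stamps contains no service time from which to fit a better model.

This paper shows that the same record suffices when neither the arrival rate nor the service-time distribution is known. The reason is a factorization. The outcome of a service that starts with $q$ customers present is a noisy copy of the outcome of a service that starts with one, and the noise depends only on the value distribution.

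\subsection{Statistical model and objective}

Potential customers arrive at a single FCFS server in a Poisson stream of rate $\lambda$. Service times are iid and positive, with finite mean $1/\mu$. Service values are iid copies of $R\sim F_\theta$, where $\theta\in\Theta\subset\mathbb{R}^d$. These three inputs are independent. A customer who finds $q$ others in the system joins if and only if $R\ge r(q)$, for a known nondecreasing sequence $r(q)\to\infty$. The leading example is Naor's rule $r(q)=p+(q+1)C/\mu$, with price $p$ and waiting cost $C$. The joining probabilities
\[
s_q(\theta)=\Prob_\theta(R\ge r(q))
\]
are nonincreasing in $q$ and tend to zero.

The data are $(Q_0,\dots,Q_k)$, where $Q_i$ is the number in the system after its $i$th change. The record begins at the start of a service, from an arbitrary fixed state. We estimate the true parameter $\theta_0$ in two cases.
\begin{itemize}
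\item \textbf{Case K:} $\lambda$ and the service-time distribution are known. Exponential service gives the model of \cite{PR}.
\item \textbf{Case U:} both are unknown. This is our main subject.
\end{itemize}

\subsection{Outline and contributions}

\begin{itemize}
\item Section~\ref{sec:mle} proves the factorization and defines the maximum likelihood estimator (MLE).
\item Section~\ref{sec:asy} establishes, in both cases, strong consistency (Theorem~\ref{thm:cons}), asymptotic normality with a chi-square limit for the likelihood ratio (Theorem~\ref{thm:normal}), and efficiency (Theorem~\ref{thm:eff}). The service time need not have a density. We require that either the service time or the value has all moments.
\item Section~\ref{sec:exp} returns to the estimator of \cite{PR}. One derivative and an envelope with a moment of order $b>2$ suffice for asymptotic normality. No order $b<2$ suffices, so the first-moment condition of \cite{PR} has to be strengthened (Theorem~\ref{thm:sharp}).
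\item Section~\ref{sec:impl} verifies the assumptions for the two value families of \cite{PR}, with any service-time distribution of finite mean. Section~\ref{sec:concl} discusses limitations.
\end{itemize}

\subsection{Literature review}

The model comes from Naor \cite{Naor}, with random values as in Larsen \cite{Larsen}. The closest results are Theorems~1 and~2 of \cite{PR}. Inoue, Ravner and Mandjes \cite{IRM} and Bodas, Mandjes and Ravner \cite{BMR} estimate patience and arrival parameters under unobserved balking. Their customers react to the delay, and their likelihoods use event times. Jacobovic and Kobzantsev \cite{JK} estimate an M/G/1 service-time distribution from workload observations. Likelihood theory for parametric Markov chains is classical \cite{Bill}; see \cite{LGK} for recent work on continuously observed birth--death processes. Our treatment of Case~K follows that theory. We know of no earlier result for Case~U.

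Barsotti, De Castro, Espinasse and Rochet \cite{BDER} study a finite Markov chain observed after unrecorded iid time gaps of unknown law. They use the fact that the observed and underlying transition matrices commute to obtain an asymptotically normal least-squares estimator. We borrow this commutation idea. In the balking model, monotonicity of $s_q$ turns it into a mixture representation on a countable state space, which supports a likelihood and an exact information bound. The kernels involved are spectral polynomials of a generator, of the kind used by Fill \cite{Fill} for passage times.

In our mixture, part of the sample reveals the mixing variable. Van der Vaart \cite{vdV94} exploited this feature for independent samples and a known kernel; see also \cite{vdV96} on semiparametric mixtures. Here the kernel is unknown, the data are dependent and the scores can be unbounded, so we give a direct proof. It uses approximately least favourable submodels and the likelihood sandwich of Murphy and van der Vaart \cite{MvdV}. Lemma~\ref{lem:hell} uses the method of types \cite{Cs}.

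\section{Maximum likelihood estimator for $\theta$}\label{sec:mle}

Throughout, $\Theta$ is compact, each $s_q$ is continuous, and $\cX=\{q\ge1:s_q(\theta)>0\}$ is nonempty and independent of $\theta$. We take $Q_0\in\cX$ and put $\cJ=\{1\}\cup(\cX+1)$. For unbounded values both sets are $\{1,2,\dots\}$.

Let $X_i\in\cX$ be the number in the system when service $i$ starts, and $J_i\in\cJ$ the number just before it ends. Then $X_1=Q_0$ and $X_{i+1}=\max(J_i-1,1)$. The data determine $(X_i,J_i)$ for $i\le n$, where $n$ is the number of downward steps.

Let $G$ be the law of $\tau=\lambda\times(\text{service time})$, with mean $\rho=\lambda/\mu$. During a service the queue is a pure birth process. In time units of $1/\lambda$ its generator on $\cJ$ has entries $A_\theta(j,j+1)=-A_\theta(j,j)=s_j(\theta)$. Given the past and $X_i=q$, the probability that $J_i=j$ is therefore
\begin{equation}\label{eq:P}
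P^{\theta,G}_{qj}=\int (e^{tA_\theta})_{qj}\,G(dt),
\end{equation}
which is positive exactly when $j\ge q$. We denote row $q$ by $P_q^{\theta,G}$.

In Case~K the log-likelihood is $\ell_k(\theta)=\sum_{i\le n}\log P^{\theta,G}_{X_iJ_i}$. For exponential service,
\begin{equation}\label{eq:pq}
P^{\theta,G}_{qj}=p_q\cdots p_{j-1}(1-p_j),\qquad p_q(\theta)=\frac{\rho s_q(\theta)}{1+\rho s_q(\theta)} .
\end{equation}
Thus $\ell_k$ is the log-likelihood of \cite{PR}, less the steps of the last unfinished service.

For Case~U define
\[
T_q(\theta)=\Id+\frac{A_\theta}{s_q(\theta)},\qquad K_1=\Id,\qquad K_q(\theta)=T_1(\theta)\cdots T_{q-1}(\theta),\qquad q\in\cX .
\]
For a probability vector $\varphi$ on $\cJ$ put $P_q^{\theta,\varphi}=\varphi K_q(\theta)$.

\begin{lemma}\label{lem:fact}
The row $K_q(\theta;m,\cdot)$ is a probability vector supported on $\max(m,q)\le j\le m+q-1$. For every $G$,
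\begin{equation}\label{eq:fact}
P_q^{\theta,G}=P_1^{\theta,G}K_q(\theta).
\end{equation}
For every $\varphi$ and $q,q+1\in\cX$,
\begin{equation}\label{eq:ratio}
P^{\theta,\varphi}_{q+1,q+1}=P^{\theta,\varphi}_{qq}+\Bigl(1-\frac{s_{q+1}(\theta)}{s_q(\theta)}\Bigr)P^{\theta,\varphi}_{q,q+1}.
\end{equation}
\end{lemma}

\begin{proof}
From a state $j\ge q$, the matrix $T_q$ moves to $j+1$ with probability $s_j/s_q\le1$ and otherwise stays at $j$. It thus maps distributions on $\{j\ge q\}$ to distributions on $\{j\ge q+1\}$. This proves the first claim. The unit row vectors satisfy $e_qT_q=e_{q+1}$, so $e_q=e_1K_q$. As $K_q$ is a polynomial in the bounded operator $A_\theta$, we get $e_qe^{tA_\theta}=e_1e^{tA_\theta}K_q$. Integration gives \eqref{eq:fact}. Equation \eqref{eq:ratio} is coordinate $q+1$ of $P^{\theta,\varphi}_{q+1}=P^{\theta,\varphi}_qT_q$.
\end{proof}

The unknown $G$ enters \eqref{eq:fact} only through the first row. We let this row be an arbitrary probability vector, and in Case~U we set
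\[
\ell_k(\theta,\varphi)=\sum_{i\le n}\log P^{\theta,\varphi}_{X_iJ_i},\qquad \ell_k(\theta)=\max_\varphi\ell_k(\theta,\varphi).
\]
Mass placed above $\max_{i\le n}J_i$ contributes to no observation. For $n\ge1$ the problem therefore reduces to a finite simplex, on which all maximizers lie. In both cases, the MLE $\hat\theta_k$ is any measurable maximizer of $\ell_k(\theta)$ over $\Theta$.

\begin{remark}\label{rem:bias}
Ignoring the service-time distribution causes bias. Let $s_1=1$, $s_2=\theta\in[\frac14,\frac34]$, $s_3=0$, $\theta_0=\frac12$ and $\tau\equiv1$. The estimator of \cite{PR} is the ratio of upward to downward steps from state~2, projected on $\Theta$. The stationary law $\nu$ of $(X_i)$ satisfies $\nu_1P_{13}=\nu_2P_{22}$, so this ratio tends to
\[
\frac{\nu_2}{\nu_1P_{12}+\nu_2P_{22}}=\frac{P_{13}}{P_{22}(1-P_{11})}=\frac{(1-e^{-1/2})^2}{e^{-1/2}(1-e^{-1})}\approx0.404 .
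\]
This example satisfies all the assumptions below.
\end{remark}

\section{Asymptotic properties}\label{sec:asy}

For $q\in\cX$, let $z_q=s_q$ in Case~K and $z_q=s_q/s_1$ in Case~U.

\medskip\noindent\textbf{Assumptions}

\smallskip\noindent\textbf{A1.} $\Theta$ is compact, each $s_q$ is continuous, and $\cX\neq\emptyset$ does not depend on $\theta$.

\smallskip\noindent\textbf{A2.} Either the service time has finite moments of all orders, or $\sup_\theta s_q(\theta)=O(q^{-b})$ for every $b$.

\smallskip\noindent\textbf{A3.} If $\theta\ne\theta_0$, then $z_q(\theta)\ne z_q(\theta_0)$ for some $q\in\cX$.

\smallskip\noindent\textbf{A4.} $\Theta$ is convex, $\theta_0$ is interior, and each $s_q$ is twice continuously differentiable. For some $c$ and all $q\ge1$, the bound
\[
\|\nabla u\|+\|\nabla^2u\|\le c\,q^c\,u\quad\text{on }\Theta
\]
holds for $u=s_q$ and, in Case~U, also for $u=s_q-s_{q+1}$.

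\smallskip\noindent\textbf{A5.} The vectors $\nabla z_q(\theta_0)$, $q\in\cX$, span $\mathbb{R}^d$.

\medskip
Assumption A3 is necessary. If it fails at $\theta$, then $\theta$ and $\theta_0$ produce the same law of the data, after rescaling $\lambda$ in Case~U. In particular, identifiability of $F_\theta$ on the half-line, as assumed in \cite{PR}, is not enough. Assumption A5 turns out to be equivalent to invertibility of the information matrix. Neither condition involves $G$. Once $\lambda$ is unknown, ignorance of the service-time distribution causes no further loss of identifiability.

We write $P=P^{\theta_0,G}$ and $f=P_1$, so that $P=P^{\theta_0,f}$. For probability vectors $a,a'$ and a function $u$, let $au=\sum_ja_ju(j)$ and $d_H(a,a')=\|\sqrt a-\sqrt{a'}\|_2$. Let $N_{qj}$ count the $i\le n$ with $(X_i,J_i)=(q,j)$. Put $N_q=\sum_jN_{qj}$ and, when $N_q>0$, $\tilde P_{qj}=N_{qj}/N_q$. The constant $c$ may change from line to line. The remaining lemmas are proved in Appendix~\ref{app}.

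\subsection{Consistency}

\begin{theorem}\label{thm:cons}
In either case, A1--A3 imply that $\hat\theta_k\to\theta_0$ almost surely. Under A1--A5, $\|\hat\theta_k-\theta_0\|=O(k^{-1/2+\epsilon})$ almost surely for every $\epsilon>0$.
\end{theorem}

The first lemma shows that few states are visited. The second deduces that every kernel with a high likelihood is close to the empirical one.

\begin{lemma}\label{lem:erg}
Assume A1 and A2.
\begin{enumerate}
\item[(a)] The chain $(X_i)$ is irreducible and positive recurrent, with stationary law $\nu$. If $(X,J)$ has law $\nu_qP_{qj}$, then $J$ has all moments. Also $\sup_\theta\sum_jj^bP^{\theta,G}_{qj}<\infty$ for all $q$ and $b$.
\item[(b)] For every $\epsilon>0$, almost surely, $\max_{i\le k+1}J_i\le k^\epsilon$ and $|2n-k|\le k^\epsilon$ for large $k$.
\item[(c)] Uniformly in $q$, $\E\max_{l\le k}\bigl|\sum_{i\le l}(1\{X_i=q\}-\nu_q)\bigr|^2\le ck$.
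\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hell}
Assume A1 and A2, and let $\epsilon>0$. Almost surely, for large $k$, every stochastic kernel $P'$ with $\sum N_{qj}\log P'_{qj}\ge\sum N_{qj}\log P_{qj}$ satisfies
\[
\sum_qN_q\,d_H^2(\tilde P_q,P'_q)\le k^\epsilon .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Lemma~\ref{lem:hell} applies both to $P$ and to the fitted kernel $\hat P$. Since $N_q/k\to\nu_q/2>0$, for each fixed $q$ we have
\begin{equation}\label{eq:row}
d_H(\hat P_q,P_q)=O(k^{-1/2+\epsilon})\quad\text{a.s.}
\end{equation}
In Case~K, $P_{qq}^{\theta,G}=\int e^{-s_qt}G(dt)$, and its derivative in $s_q\in[0,1]$ is at most $-\int te^{-t}G(dt)<0$. In Case~U, \eqref{eq:ratio} expresses $s_{q+1}/s_q$ as a function of three entries of the kernel. This function is smooth near $P$ because $P_{q,q+1}>0$. In both cases,
\[
z_q(\hat\theta_k)-z_q(\theta_0)=O(k^{-1/2+\epsilon})\quad\text{a.s., for each }q\in\cX .
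\]
By A1 and A3, every limit point of $\hat\theta_k$ equals $\theta_0$. Under A5, some finite vector of the $z_q$ has an injective derivative at $\theta_0$, which gives the rate.
\end{proof}

\subsection{Asymptotic normality}

In Case~U, extend the stationary pair to a triple $(X,M,J)$ with law $\nu_qf_mK_q(\theta_0;m,j)$. Define the adjoint pair of operators
\[
Bh=\E[h(M)\mid X,J],\qquad B^*g=\E[g(X,J)\mid M].
\]
They act coordinatewise on vector-valued functions. Consider the scores
\[
\psi^G(q,j)=\nabla_\theta\log P_{qj}^{\theta,G}\big|_{\theta_0},\qquad \psi(q,j)=\nabla_\theta\log P_{qj}^{\theta,f}\big|_{\theta_0}.
\]
The efficient score and the information per step are
\[
\tilde\psi=\begin{cases}\psi^G&\text{in Case K},\\ \psi-Bh^*,\quad h^*=(B^*B)^{-1}B^*\psi,&\text{in Case U},\end{cases}
\qquad \Sigma=\tfrac12\,\E[\tilde\psi\tilde\psi^T].
\]
Lemmas~\ref{lem:par} and~\ref{lem:info} show that these are well defined. Put $S_l=\sum_{i\le l}\tilde\psi(X_i,J_i)$.

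\begin{theorem}\label{thm:normal}
In either case, under A1--A5 the matrix $\Sigma$ is invertible and
\begin{equation}\label{eq:clt}
\sqrt k\,(\hat\theta_k-\theta_0)=\Sigma^{-1}\frac{S_n}{\sqrt k}+o_P(1)\dto N_d(0,\Sigma^{-1}).
\end{equation}
Moreover,
\begin{equation}\label{eq:wilks}
2\{\ell_k(\hat\theta_k)-\ell_k(\theta_0)\}\dto\chi^2_d .
\end{equation}
\end{theorem}

By \eqref{eq:wilks}, level sets of $\ell_k$ give asymptotic confidence regions without any estimate of $\Sigma$.

The proof uses three lemmas. The first concerns parametric submodels. Fix $t_0>0$ with $G([t_0,\infty))>0$, and points $t_1,\dots,t_v\in(0,t_0]$, where $v=0$ is allowed. For $\alpha\in[0,\infty)^v$ with $\sum\alpha_i\le\frac12$ put
\begin{equation}\label{eq:sub}
G_\alpha=\Bigl(1-\sum\alpha_i\Bigr)G+\sum\alpha_i\delta_{t_i},\qquad\eta=(\theta,\alpha),\quad\eta_0=(\theta_0,0),\quad P^\eta=P^{\theta,G_\alpha}.
\end{equation}

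\begin{lemma}\label{lem:par}
Assume A1, A2 and A4. The score $\xi=\nabla_\eta\log P^\eta|_{\eta_0}$ is square integrable, and $P_q\xi(q,\cdot)=0$ for all $q$. With $V=\frac12\E[\xi\xi^T]$, almost surely
\[
\frac1l\sum_{i\le l}\nabla^2_\eta\log P^\eta_{X_iJ_i}\to-2V\qquad\text{as }l\to\infty\text{ and }\eta\to\eta_0\text{ jointly}.
\]
In Case~K, $\Sigma$ is invertible if and only if A5 holds.
\end{lemma}

\begin{lemma}\label{lem:info}
Assume A1, A2 and A4 in Case~U.
\begin{enumerate}
\item[(a)] Each $K_q(\theta;m,j)$ is identically zero or positive on $\Theta$. In the latter case $\kappa_\theta(q,m,j)=\nabla\log K_q(\theta;m,j)$ satisfies $\|\kappa_\theta\|+\|\nabla\kappa_\theta\|\le cj^c$.
\item[(b)] $\nu_1\Id\le B^*B\le\Id$ on $L^2(f)$. Also $fh^*=0$, $B^*\tilde\psi=0$ and $P_q\tilde\psi(q,\cdot)=0$. The matrix $\Sigma$ is invertible if and only if A5 holds.
\item[(c)] There are $\beta>0$ and nonrandom functions $h_k:\cJ\to\mathbb{R}^d$ with
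\[
fh_k=0,\qquad\|h_k\|_\infty\le2k^{1/4},\qquad\|h_k-h^*\|_{L^2(f)}\le ck^{-\beta}.
\]
\end{enumerate}
\end{lemma}

For $t\in\mathbb{R}^d$, let $\varphi^{[t]}$ be the probability vector proportional to $\varphi_me^{-t\cdot h_k(m)}$. Where $P_{qj}^{\theta,\varphi}>0$, the gradient of $\log P_{qj}^{\theta+t,\varphi^{[t]}}$ at $t=0$ is
\begin{equation}\label{eq:g}
g_{\theta,\varphi}(q,j)=\sum_m\frac{\varphi_mK_q(\theta;m,j)}{P^{\theta,\varphi}_{qj}}\bigl[\kappa_\theta(q,m,j)-h_k(m)+\varphi h_k\bigr].
\end{equation}
Elsewhere set $g_{\theta,\varphi}=0$. Let $\cN_k(\epsilon)$ be the set of pairs $(\theta,\varphi)$ such that $\varphi$ is supported on $[1,k^\epsilon]$ and both $\|\theta-\theta_0\|$ and $d_H(\varphi,f)$ are at most $k^{-1/2+\epsilon}$.

\begin{lemma}\label{lem:key}
Assume A1, A2 and A4 in Case~U. For sufficiently small $\epsilon>0$,
\[
\sup_{(\theta,\varphi)\in\cN_k(\epsilon)}\Bigl\|\sum_{i\le n}g_{\theta,\varphi}(X_i,J_i)-S_n+k\Sigma(\theta-\theta_0)\Bigr\|=o_P(\sqrt k).
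\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
\textbf{Part 1: The score.} The sequence $(S_l)$ is a square-integrable martingale. By the ergodic theorem for $(X_i)$, its averaged conditional covariances tend to $2\Sigma$ and the conditional Lindeberg condition holds. The martingale central limit theorem \cite[Cor.~3.1]{HH} gives $S_{\lfloor k/2\rfloor}/\sqrt k\dto N_d(0,\Sigma)$. Lemma~\ref{lem:erg}(b) and Doob's inequality give $S_n-S_{\lfloor k/2\rfloor}=o_P(\sqrt k)$. Write $t=\hat\theta_k-\theta_0$.

\textbf{Part 2: Case K.} By Theorem~\ref{thm:cons}, $\hat\theta_k$ is eventually interior. Lemma~\ref{lem:par} with $v=0$ yields $0=\nabla\ell_k(\hat\theta_k)=S_n-k(\Sigma+o(1))t$, which proves \eqref{eq:clt}. Taylor's formula then gives
\begin{equation}\label{eq:quad}
\ell_k(\hat\theta_k)-\ell_k(\theta_0)=t\cdot S_n-\tfrac k2\,t^T\Sigma t+o_P(1).
\end{equation}
Twice the right side equals $S_n^T\Sigma^{-1}S_n/k+o_P(1)$, which proves \eqref{eq:wilks}.

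\textbf{Part 3: Normality in Case U.} Fix $\epsilon$ as in Lemma~\ref{lem:key}. Let $\hat\varphi$ and $\bar\varphi$ maximize $\ell_k(\hat\theta_k,\cdot)$ and $\ell_k(\theta_0,\cdot)$, respectively. Both fitted kernels have likelihood at least that of $P$. Hence \eqref{eq:row} applies, with any positive $\epsilon$, to their first rows $\hat\varphi$ and $\bar\varphi$. By Theorem~\ref{thm:cons} and Lemma~\ref{lem:erg}(b), both $(\hat\theta_k,\hat\varphi)$ and $(\theta_0,\bar\varphi)$ eventually lie in $\cN_k(\epsilon/2)$.

The function $t'\mapsto\ell_k(\hat\theta_k+t',\hat\varphi^{[t']})$ has an interior maximum at zero. Therefore $\sum_{i\le n}g_{\hat\theta_k,\hat\varphi}(X_i,J_i)=0$, and Lemma~\ref{lem:key} gives \eqref{eq:clt}.

\textbf{Part 4: The likelihood ratio in Case U.} Consider the two paths
\[
(\theta_0+ut,\ \bar\varphi^{[ut]})\quad\text{and}\quad(\theta_0+ut,\ \hat\varphi^{[(u-1)t]}),\qquad0\le u\le1 .
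\]
Differentiating $\sqrt{\varphi^{[ut']}}$ in $u$ shows that
\[
d_H(\varphi^{[t']},\varphi)\le\|t'\|\,e^{\|t'\|\|h_k\|_\infty}\|h_k\|_{L^2(\varphi)} .
\]
For $\varphi\in\{\hat\varphi,\bar\varphi\}$ we have $\|h_k\|_{L^2(\varphi)}\le\|h_k\|_{L^2(f)}+\|h_k\|_\infty d_H(\varphi,f)=O_P(1)$. Since $t=O_P(k^{-1/2})$, both paths lie in $\cN_k(\epsilon)$ with probability tending to one.

Along either path, the derivative of $\ell_k(\theta,\varphi)$ is $t\cdot\sum_ig_{\theta,\varphi}(X_i,J_i)$. By Lemma~\ref{lem:key}, each total increment equals the right side of \eqref{eq:quad}. The first increment is at most $\ell_k(\hat\theta_k)-\ell_k(\theta_0)$, and the second is at least this quantity. Thus \eqref{eq:quad} holds, and \eqref{eq:wilks} follows as before.
\end{proof}

\subsection{Efficiency}

In Case~U we enlarged the model by allowing an arbitrary first row. Asymptotically this costs nothing.

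Call an estimator $\vartheta_k=\vartheta_k(Q_0,\dots,Q_k)$ \emph{regular} if $\sqrt k(\vartheta_k-\theta_0-a/\sqrt k)$ has one and the same limit law under all sequences $(\theta_0+a/\sqrt k,\,G_{\alpha/\sqrt k})$ from \eqref{eq:sub}, with $a\in\mathbb{R}^d$ and $\alpha\in[0,\infty)^v$. In Case~K only $v=0$ is used.

\begin{theorem}\label{thm:eff}
In either case, under A1--A5 the MLE is regular, and the limit law of every regular estimator is the convolution of $N_d(0,\Sigma^{-1})$ with a probability measure.
\end{theorem}

\begin{lemma}\label{lem:dense}
The functions $w_t(m)=(e^{tA_{\theta_0}})_{1m}/f_m-1$, $0<t\le t_0$, are bounded. Their span is dense in $L_0^2(f)=\{h\in L^2(f):fh=0\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
We first identify the information in Case~U. By \eqref{eq:fact}, the score for $\alpha_i$ is $Bw_{t_i}$, and the score for $\theta$ is
\[
\psi^G=\psi+B\psi^G(1,\cdot)=\tilde\psi+B\bigl(h^*+\psi^G(1,\cdot)\bigr).
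\]
The last bracket has coordinates in $L_0^2(f)$, and $\tilde\psi$ is orthogonal to the range of $B$. Hence $\frac12\E[\tilde\psi\xi^T]=(\Sigma,0)$. If the $w_{t_i}$ are linearly independent, $V$ is invertible by Lemma~\ref{lem:info}(b). Let $W$ be the $\theta$-block of $V^{-1}$. Then $2W^{-1}$ is the covariance of the residual of $\psi^G$ after projection on the $Bw_{t_i}$. By Lemma~\ref{lem:dense}, the points $t_i$ can be chosen to make $W$ arbitrarily close to $\Sigma^{-1}$. In Case~K, simply $V=\Sigma$ and $W=\Sigma^{-1}$.

The rest is the classical characteristic-function proof of H\'ajek's convolution theorem; compare \cite[Thm.~25.20]{vdV98} for one-sided perturbations. The data are determined by the first $l=\lfloor(k+Q_0)/2\rfloor+1$ services. For $y=(a,\alpha)$, Lemma~\ref{lem:par} shows that the log-likelihood ratio of these services at $\eta_0+y/\sqrt k$ is
\[
y\cdot\Delta_k-\tfrac12y^TVy+o_P(1),\qquad\Delta_k=k^{-1/2}\sum_{i\le l}\xi(X_i,J_i)\dto N(0,V).
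\]
By \eqref{eq:clt} and the martingale central limit theorem, $\sqrt k(\hat\theta_k-\theta_0)$ and $y\cdot\Delta_k$ are jointly asymptotically normal, with cross-covariance $\Sigma^{-1}(\Sigma,0)y=a$. Le Cam's third lemma \cite[Thm.~6.6]{vdV98} shows that the MLE is regular.

For a regular $\vartheta_k$, choose a subsequence along which $(\sqrt k(\vartheta_k-\theta_0),\Delta_k)\dto(Z,\Delta)$. The same lemma gives, for $u\in\mathbb{R}^d$,
\[
\E e^{\mathrm iu\cdot Z}=\E\exp\bigl\{\mathrm iu\cdot(Z-a)+y\cdot\Delta-\tfrac12y^TVy\bigr\}.
\]
The right side is entire in $y$, and the identity holds on a real set with nonempty interior. It therefore holds for complex $y$. Taking $y=-\mathrm iV^{-1}(u,0)$ shows that $e^{u^TWu/2}\,\E e^{\mathrm iu\cdot Z}$ is the characteristic function of $Z-(V^{-1}\Delta)_\theta$. Let $W\to\Sigma^{-1}$ and apply L\'evy's continuity theorem.
\end{proof}

\subsection{Exponential service times}\label{sec:exp}

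In the model of \cite{PR}, A4 can be relaxed. Let $n_q$ count the steps from $q$ among the first $k$, and $u_q$ the upward ones. With $p_q$ as in \eqref{eq:pq}, the estimator $\check\theta_k$ of \cite{PR} maximizes
\[
\sum_{q\in\cX}\{u_q\log p_q(\theta)+(n_q-u_q)\log(1-p_q(\theta))\}.
\]
Let $\pi$ be the stationary law of the chain $(Q_i)$, and let $H(q)=\sup_\theta\|\nabla\log s_q(\theta)\|$.

\begin{theorem}\label{thm:sharp}
Consider Case~K with exponential service. Assume A1, A3 and A5, with $\Theta$ convex, $\theta_0$ interior and each $s_q$ continuously differentiable.
\begin{enumerate}
\item[(a)] If $\sum_{q\in\cX}\pi_qH(q)^b<\infty$ for some $b>2$, then $\sqrt k(\check\theta_k-\theta_0)\dto N_d(0,\Sigma_e^{-1})$, where, at $\theta_0$,
\[
\Sigma_e=\sum_{q\in\cX}\pi_q\,p_q(1-p_q)\,\nabla\log s_q\,(\nabla\log s_q)^T .
\]
\item[(b)] For every $0<b<2$ there is such a family, infinitely differentiable in $\theta$, with $d=1$, $\sum\pi_qH(q)^b<\infty$ and $0<\Sigma_e<\infty$, for which $\sqrt k(\check\theta_k-\theta_0)\to0$ in probability.
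\end{enumerate}
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:hell} applies unchanged to the chain $(Q_i)$. Almost surely, for large $k$ and all $q\in\cX$,
\begin{equation}\label{eq:step}
n_q\Bigl(\sqrt{p_q(\check\theta_k)}-\sqrt{p_q(\theta_0)}\Bigr)^2\le4k^\epsilon .
\end{equation}
Thus $\check\theta_k\to\theta_0$, as in Theorem~\ref{thm:cons}.

(a) Since $\pi_{q+1}(1-p_{q+1})=\pi_qp_q$ for $q\ge1$, the law $\pi$ decays faster than geometrically. Hence $\sum\sqrt{\pi_q}H(q)\le c\sum\pi_q^{1/2-1/b}<\infty$. The martingales $\zeta_q=u_q-n_qp_q(\theta_0)$ satisfy $\E\zeta_q^2\le\E n_q\le k\pi_q/\pi_{Q_0}$. The score equation reads
\[
\sum_q\zeta_q\nabla\log s_q(\check\theta_k)=\sum_qn_q\{p_q(\check\theta_k)-p_q(\theta_0)\}\nabla\log s_q(\check\theta_k).
\]
On the left, the terms with $q>D$ have total expected norm at most $c\sqrt k\sum_{q>D}\sqrt{\pi_q}H(q)$. On the right they contribute at most $\|\check\theta_k-\theta_0\|\sum_{q>D}n_qH(q)^2$, and $k^{-1}\sum_{q>D}n_qH(q)^2\to\sum_{q>D}\pi_qH(q)^2$. Use continuity of the gradients for $q\le D$, and then let $D\to\infty$. This gives
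\[
\sum_q\zeta_q\nabla\log s_q(\theta_0)+o_P(\sqrt k)=k(\Sigma_e+o_P(1))(\check\theta_k-\theta_0).
\]
The matrix $\Sigma_e$ is invertible by A5, and the martingale central limit theorem completes the proof.

(b) Choose $\gamma\in(\frac12,1)$ with $\gamma b<1$. Let $\chi:\mathbb{R}\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Take $\rho=1$, $\Theta=[-\frac12,\frac12]$, $\theta_0=0$, $s_0=\frac12$ and
\[
s_q(\theta)=\exp\{-3q+\theta+\chi(\pi_q^{-\gamma}\theta)\},\qquad q\ge1 .
\]
Here $\pi$ is determined by $s_q(0)=e^{-3q}$, and $\log\pi_q\sim-\frac32q^2$. The $s_q$ decrease in $q$, and $H(q)\le c\pi_q^{-\gamma}$ gives the moment condition. We have $(\log s_q)'(0)=1$, so A5 holds and $0<\Sigma_e<\infty$. Also
\begin{equation}\label{eq:jump}
s_q(\theta)/s_q(0)\ge e^{1/2}\quad\text{whenever }|\theta|\ge2\pi_q^\gamma,
\end{equation}
which gives A3.

Fix $a\in(\frac1{2\gamma},1)$ and let $q=\lfloor(\frac23a\log k)^{1/2}\rfloor$. Then $\pi_q=k^{-a+o(1)}$ and $p_q(0)=k^{-o(1)}$. Excursions from $0$ are independent, and each climbs straight to $q$ with probability $k^{-a+o(1)}$. With probability tending to one, the first $\lfloor\pi_0k/2\rfloor$ of them end by step $k$. Chebyshev's inequality then gives $n_q\ge k^{(1-a)/2}$ with probability tending to one. Now \eqref{eq:step}, with $\epsilon<(1-a)/2$, forces $s_q(\check\theta_k)/s_q(0)\to1$ in probability. By \eqref{eq:jump}, $|\check\theta_k|<2\pi_q^\gamma=o(k^{-1/2})$ with probability tending to one.
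\end{proof}

\begin{remark}
Take $b=1$ in part (b) and interpolate $F_\theta$ linearly between Naor's thresholds. The resulting family meets the four assumptions of \cite{PR}, so Theorem~2 of that paper needs a stronger envelope condition. Its two examples satisfy the condition in (a). The matrix $\Sigma_e$ is the information matrix of \cite{PR} without the term $q=0$, which must be omitted because a step from $0$ is deterministic.
\end{remark}

\section{Implementation}\label{sec:impl}

For fixed $\theta$, the kernels $K_q$ are products of bidiagonal matrices, and $\ell_k(\theta,\varphi)$ is concave in $\varphi$. Evaluating $\ell_k(\theta)$ is thus a concave maximization in $\max_{i\le n}J_i=k^{o(1)}$ variables.

We now verify the assumptions for Naor's thresholds and any service-time distribution with finite mean. It is enough to treat Case~U, whose assumptions imply those of Case~K.

\subsection{Exponential service value}

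Let $s_q(\theta)=e^{-\theta r(q)}$, with $\theta_0$ interior to a compact interval $\Theta\subset(0,\infty)$. Assumption A1 is clear, and geometric decay of $s_q$ gives A2. Since $z_2(\theta)=e^{-\theta C/\mu}$, both A3 and A5 hold. Finally $s_q-s_{q+1}=s_q(1-e^{-\theta C/\mu})$, so A4 holds with the bound $cq^2u$.

\subsection{Hyperexponential service value}

Let $s_q(\theta)=\sum_{i=1}^m\omega_ie^{-\gamma_ir(q)}$, where $\sum\omega_i=1$ and $\theta=(\gamma_1,\dots,\gamma_m,\omega_1,\dots,\omega_{m-1})$. Let $\Theta$ be a compact convex set on which all $\omega_i>0$ and $0<\gamma_1<\dots<\gamma_m$, with $\theta_0$ interior. Assumptions A1, A2 and A4 follow term by term, as above.

For the other two we use linear independence of the sequences $e^{-\gamma r(q)}$ and $r(q)e^{-\gamma r(q)}$ over distinct $\gamma$. If $s_q(\theta)=x\,s_q(\theta_0)$ for a scalar $x$ and all $q\ge1$, then the rates agree and the weights are proportional. Hence $\theta=\theta_0$, which is A3.

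If a direction $(\dot\gamma,\dot\omega)$ with $\sum\dot\omega_i=0$ annihilates every $\nabla z_q$, then for some scalar $x$,
\[
\sum_i\bigl(\dot\omega_i-x\omega_i-\omega_i\dot\gamma_ir(q)\bigr)e^{-\gamma_ir(q)}=0,\qquad q\ge1 .
\]
Thus $\dot\gamma=0$ and $\dot\omega=x\omega$. Summing the coordinates gives $x=0$, which proves A5.

Theorems~\ref{thm:cons}--\ref{thm:eff} therefore hold for both families, including when service times are constant or have infinite variance.

\section{Conclusions and discussion}\label{sec:concl}

The order of admissions and departures supports efficient estimation of the value parameters at rate $\sqrt k$, without knowledge of the arrival rate or the service-time distribution. The additional uncertainty enlarges the asymptotic covariance, and Theorem~\ref{thm:eff} shows that no regular estimator avoids this.

Three limitations remain. First, the thresholds $r(q)$ are taken as known. Customers who infer the residual service time from the queue length, as in \cite{Kerner}, would use thresholds that depend on $G$, and we do not cover that model. Second, A2 excludes the case in which both values and service times have only finitely many moments. Third, Theorem~\ref{thm:sharp} leaves the endpoint $b=2$ open.

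\appendix
\section{Proofs}\label{app}

The law of the chain started at $Q_0$ is at most $1/\nu_{Q_0}$ times its stationary law. Once positive recurrence is established, stationary moment bounds therefore hold for $(X_i,J_i)$ uniformly in $i$.

\subsection{Consistency (proofs of Lemmas~\ref{lem:erg} and~\ref{lem:hell})}

\begin{proof}[Proof of Lemma~\ref{lem:erg}]
(a) Passing level $j$ during a service requires an arrival with $R\ge r(j)$. Hence
\begin{equation}\label{eq:tail}
\Prob(J_1>j\mid X_1=q)\le\rho s_j,\qquad j\ge q .
\end{equation}
Fix an integer $b\ge1$. Under the first alternative of A2, $J_1-q$ is dominated by a mixed Poisson variable with mean $s_q\tau$, whose $b$th moment is at most $cs_q$. Under the second, \eqref{eq:tail} bounds the $b$th moment of $J_1-q$ by $b\rho\sum_{j\ge q}j^{b-1}s_j$. In both cases this moment is bounded uniformly in $q$ and $\theta$, and tends to zero as $q\to\infty$. Expanding the power gives
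\[
\E[X_2^b-q^b\mid X_1=q]\le-\tfrac12q^{b-1}+c\,1\{q\le q_b\}
\]
for some finite $q_b$. The chain is irreducible because $P_{qj}>0$ for $j\ge q$. By the Foster--Lyapunov criterion \cite[Thms.~11.3.4 and~14.3.7]{MT}, this inequality implies positive recurrence and $\sum\nu_qq^{b-1}<\infty$. For $b=1$ it also bounds the mean time to reach $\{q\le q_1\}$ from $x$ by $2x$. As $b$ is arbitrary, $X$ and $J$ have all moments.

(b) The first claim follows from (a), Markov's inequality and the Borel--Cantelli lemma. For the second, use $2n-k=Q_0-Q_k$ and $Q_k\le J_{n+1}$.

(c) Let $\sigma=\min\{i\ge1:X_i=1\}$. By the proof of (a), $\E_x\sigma\le cx$. The function $U(x)=\E_x\sum_{i<\sigma}(1\{X_i=q\}-\nu_q)$ thus satisfies $|U(x)|\le cx$, uniformly in $q$. It solves
\[
U(x)-\E_xU(X_2)=1\{x=q\}-\nu_q,
\]
by the Markov property for $x\neq1$ and by the cycle formula for $\nu$ when $x=1$. The sum in (c) is therefore $U(X_1)-U(X_{l+1})$ plus a martingale whose increments have uniformly bounded second moments. Apply Doob's inequality and $\E\max_{l\le k}X_{l+1}^2\le ck$.
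\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
For a count array $N$ let $\Lambda(N)=\sum N_{qj}\log(\tilde P_{qj}/P_{qj})$. Fix an array with total $l$. Each path of $l$ services producing it has probability $e^{-\Lambda(N)}$ times its probability under the kernel $\tilde P$. The first $l$ services therefore produce this array with probability at most $e^{-\Lambda(N)}$.

There are at most $(k+1)^{k^{2\epsilon/3}}$ arrays with total at most $k$ and indices at most $k^{\epsilon/3}$. Hence
\[
\Prob\Bigl(\Lambda>k^\epsilon,\ \max_{i\le k}J_i\le k^{\epsilon/3}\Bigr)\le\exp\{k^{2\epsilon/3}\log(k+1)-k^\epsilon\}.
\]
This is summable, so Lemma~\ref{lem:erg}(b) gives $\Lambda\le k^\epsilon$ eventually. Since $d_H^2$ is at most the Kullback--Leibler divergence,
\[
\sum_qN_qd_H^2(\tilde P_q,P_q')\le\sum N_{qj}\log(\tilde P_{qj}/P'_{qj})\le\Lambda.\qedhere
\]
\end{proof}

\subsection{Asymptotic normality (proofs of Lemmas~\ref{lem:par}--\ref{lem:key})}

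\begin{proof}[Proof of Lemma~\ref{lem:par}]
Integrating over the times $u_q,\dots,u_j\ge0$ spent at each level, which sum to $t$, gives
\begin{equation}\label{eq:path}
(e^{tA_\theta})_{qj}=s_q\cdots s_{j-1}\int e^{-Z}\,du_q\cdots du_{j-1},\qquad Z=\sum_{i=q}^js_iu_i\in[0,t].
\end{equation}
Let $G'$ be one of $G,\delta_{t_1},\dots,\delta_{t_v}$, and write $P'=P_{qj}^{\theta,G'}$. By \eqref{eq:path}, $P'$ is the total mass of a measure $\Gamma$ on the variables $(t,u)$. By A4, the first two $\theta$-derivatives of its density are at most $cj^c(1+Z)^2$ times the density. Each positive $s_i$ is bounded away from zero on $\Theta$, which justifies differentiation under the integral.

Dropping the term $s_ju_j$ and the constraint on the $u_i$ gives $\int e^{Z/2}d\Gamma\le2^j$. Split the integral at $Z=y:=4(j+\log(1/P'))$ to obtain
\[
\int(1+Z)^2d\Gamma\le(1+y)^2P'+ce^{-y/4}2^j\le c(1+y)^2P'.
\]
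Therefore
\begin{equation}\label{eq:env}
\|\nabla P'\|+\|\nabla^2P'\|\le cj^c\{1+\log(1/P')\}^2P'.
\end{equation}

Next, \eqref{eq:path} gives $P'\ge s_q\cdots s_{j-1}\int e^{-t}t^{j-q}\,G'(dt)/(j-q)!$. Together with A4 this yields
\[
\sup_\theta\log(1/P')\le cj^c+(j-q)\log(1/s_{j-1}(\theta_0)).
\]
Apply \eqref{eq:tail} at the first level $i\ge q$ with $s_i(\theta_0)\le x$. This shows that $\Prob(J>X,\ s_{J-1}(\theta_0)\le x)\le\rho x$. So the last display, evaluated at $(X,J)$, has all moments.

For $t\le t_0\le t'$ we have $(e^{t'A_\theta})_{qj}\ge e^{-t'}(e^{tA_\theta})_{qj}$. Integrating over $t'$ gives
\begin{equation}\label{eq:dom}
(e^{tA_\theta})_{qj}\le cP^{\theta,G}_{qj},\qquad t\le t_0 .
\end{equation}
Now $P^\eta$ is affine in $\alpha$ and is at least $P^{\theta,G}/2$. By \eqref{eq:env} and \eqref{eq:dom}, the first two derivatives of $\log P^\eta_{XJ}$ are bounded, uniformly in $\eta$, by a variable with all moments. They are also continuous in $\eta$.

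The right side of \eqref{eq:env} is at most $cj^c\sqrt{P'}$. The last claim of Lemma~\ref{lem:erg}(a), which also applies to the point masses, thus allows us to differentiate $\sum_jP_{qj}^\eta=1$ twice term by term. This gives $P_q\xi(q,\cdot)=0$ and $\E\nabla^2\log P^{\eta_0}_{XJ}=-2V$. For the joint limit, apply the ergodic theorem to $\nabla^2\log P^{\eta_0}$ and to $\sup_{\|\eta-\eta_0\|\le\delta}\|\nabla^2\log P^\eta-\nabla^2\log P^{\eta_0}\|$. The mean of the latter tends to zero with $\delta$, by dominated convergence.

Finally, $a\cdot\psi^G(q,q)=0$ forces $a\cdot\nabla s_q=0$. Conversely, if $a\cdot\nabla s_q=0$ for all $q\in\cX$, then $a\cdot\psi^G=0$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
(a) The entry $K_q(\theta;m,j)$ is a sum of products of fewer than $j$ factors. Each factor is $s_l/s_i$ or $(s_i-s_l)/s_i$, with $i\le l\le j$. By A4 and telescoping, each numerator and denominator $u$ satisfies $\|\nabla u\|+\|\nabla^2u\|\le cj^cu$. As $\Theta$ is convex, Gr\"onwall's inequality shows that $u$ is identically zero or positive. Adding logarithmic derivatives shows that each nonzero product satisfies the same inequality with a larger $c$. So does their sum, which proves (a).

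It follows that $\psi=\E[\kappa_{\theta_0}(X,M,J)\mid X,J]$ satisfies $\|\psi(q,j)\|\le cj^c$. Since $\sum_j\nabla K_q(\theta;m,j)=0$, we also have $P_q\psi(q,\cdot)=0$.

(b) Both $B$ and $B^*$ are conditional expectations, so they preserve means and contract every $L^b$ norm, $1\le b\le\infty$. On $\{X=1\}$ we have $J=M$, and hence $\|Bh\|_2^2\ge\nu_1\|h\|_2^2$. This proves the operator bounds. Taking means in $B^*Bh^*=B^*\psi$ gives $fh^*=0$. The same equation gives $B^*\tilde\psi=0$. Since $M$ is independent of $X$, we get $P_q\tilde\psi(q,\cdot)=-fh^*=0$.

Suppose $a\cdot\tilde\psi=0$. As $\psi(1,\cdot)=0$, row $1$ gives $a\cdot h^*=0$, and so $a\cdot\psi=0$. Differentiating \eqref{eq:ratio} at $\varphi=f$ gives $a\cdot\nabla(s_{q+1}/s_q)=0$. Thus $a\cdot\nabla z_q=0$ for all $q$. Conversely, $K_q$ depends on $\theta$ only through $z$, so the last condition implies $a\cdot\psi=0$ and $a\cdot\tilde\psi=0$.

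(c) The function $y=B^*\psi$ has mean zero and all moments. Let $y_k$ be $y\,1\{\|y\|\le k^{1/8}\}$ minus its mean. With $l=\lfloor\frac18\log_2k\rfloor$ put
\[
h_k=\sum_{i=0}^{l-1}(\Id-B^*B)^iy_k .
\]
Then $fh_k=0$. The operator $\Id-B^*B$ has norm at most $2$ on $L^\infty$ and at most $1-\nu_1$ on $L^2(f)$. Hence $\|h_k\|_\infty\le2^l\cdot2k^{1/8}\le2k^{1/4}$. Comparison with the Neumann series for $h^*$ gives
\[
\|h_k-h^*\|_2\le\nu_1^{-1}\bigl\{\|y-y_k\|_2+(1-\nu_1)^l\|y\|_2\bigr\}\le ck^{-\beta}
\]
for some $\beta>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $D=k^\epsilon$, $L=k^{1/4}$ and $\hat\nu_q=N_q/n$. Write $O^*(x)$ for a quantity bounded by $c_\epsilon k^{c\epsilon}x$, uniformly over $\cN_k(\epsilon)$ and $q$, where $c$ does not depend on $\epsilon$. By Lemmas~\ref{lem:erg} and~\ref{lem:hell}, we may work on an event, of probability tending to one, on which $\max_{i\le n}J_i\le D$, $|2n-k|\le D$ and
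\begin{equation}\label{eq:event}
\sum_q\hat\nu_qd_H^2(\tilde P_q,P_q)=O^*(k^{-1}),\qquad\sum_{q\le D}|\hat\nu_q-\nu_q|=O^*(k^{-1/2}).
\end{equation}
Both $f$ and $\nu$ have all moments. Their polynomially weighted tails beyond $D$ are therefore $O(k^{-1})$. For each fixed $b$ it follows that
\begin{equation}\label{eq:weighted}
\sum_mm^b|\varphi_m-f_m|=O^*(k^{-1/2}),\qquad\sum_qq^b|\hat\nu_q-\nu_q|=O^*(k^{-1/2}).
\end{equation}
For probability vectors $a,a'$, the identity $a-a'=2\sqrt{a'}(\sqrt a-\sqrt{a'})+(\sqrt a-\sqrt{a'})^2$ gives
\begin{equation}\label{eq:elem}
\|(a-a')u\|\le2d_H(a,a')\|u\|_{L^2(a')}+\sum_j\Bigl(\sqrt{a_j}-\sqrt{a'_j}\Bigr)^2\|u(j)\| .
\end{equation}

Abbreviate $P'=P^{\theta,\varphi}$, $g'=g_{\theta,\varphi}$ and $g=g_{\theta_0,f}=\psi-Bh_k$. When a row $q$ acts on these functions, their first argument is $q$. By \eqref{eq:g}, $P'_qg'=0=P_qg$. For $q\le D$, the rows $P'_q$ and $\tilde P_q$ are supported on $j\le2D$, where $g$ and $g'$ are $O^*(L)$.

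\textbf{Step 1: The two scores are close.} Fix $q\le D$. Consider the joint laws
\[
\Pi(m,j)=f_mK_q(\theta_0;m,j),\qquad\Pi'(m,j)=\varphi_mK_q(\theta;m,j).
\]
Since $\nabla\sqrt{K_q}=\frac12\kappa_\theta\sqrt{K_q}$, Lemma~\ref{lem:info}(a) gives
\[
d_H(P_q,P'_q)\le d_H(\Pi,\Pi')\le d_H(f,\varphi)+cD^c\|\theta-\theta_0\|=O^*(k^{-1/2}).
\]
The triangle inequality, applied through the law $P'_{qj}\Pi(m\mid j)$, gives
\[
\sum_jP'_{qj}\,d_H^2\bigl(\Pi(\cdot\mid j),\Pi'(\cdot\mid j)\bigr)\le4d_H^2(\Pi,\Pi').
\]
By \eqref{eq:g}, $g$ and $g'$ are means under these conditional laws. For $j\le2D$ the integrands are $O^*(L)$. They differ by $\kappa_\theta-\kappa_{\theta_0}+(\varphi-f)h_k=O^*(Lk^{-1/2})$. Using $\|a-a'\|_1\le2d_H(a,a')$, we conclude that
\[
\|g'-g\|_{L^2(P'_q)}=O^*(Lk^{-1/2}).
\]

\textbf{Step 2: Replacing $g'$ by $g$.} By Step~1 and \eqref{eq:event}, $\sum\hat\nu_qd_H^2(\tilde P_q,P'_q)=O^*(k^{-1})$. Then \eqref{eq:elem} and the Cauchy--Schwarz inequality give $\sum\hat\nu_q(\tilde P_q-P'_q)(g'-g)=O^*(L/k)$. As $P_q'g'=P_qg=0$, this says
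\begin{equation}\label{eq:replace}
\frac1n\sum_{i\le n}g'(X_i,J_i)=\frac1n\sum_{i\le n}g(X_i,J_i)-\sum_q\hat\nu_q(P'_q-P_q)g+O^*(L/k).
\end{equation}

\textbf{Step 3: Linearization.} Put $\Upsilon_q(m)=\sum_jg(q,j)\nabla K_q(\theta_0;m,j)^T$. Both $\Upsilon_q(m)$ and $(K_q(\theta_0)g)(m)$ are bounded by $cL(q+m)^c$, and $f\Upsilon_q=P_q(g\psi^T)$. For $q\le D$, Taylor's formula and \eqref{eq:weighted} give
\begin{align*}
(P'_q-P_q)g&=(\varphi-f)K_q(\theta_0)g+(\varphi\Upsilon_q)(\theta-\theta_0)+O^*(L/k)\\
&=\Phi_q+O^*(L/k),
\end{align*}
where
\[
\Phi_q=(\varphi-f)K_q(\theta_0)g+P_q(g\psi^T)(\theta-\theta_0).
\]
For all $q\in\cX$, the first part of \eqref{eq:weighted} gives $\Phi_q=q^c\,O^*(Lk^{-1/2})$. By the second part, we may replace $\hat\nu$ by $\nu$ in $\sum\hat\nu_q\Phi_q$ at a cost of $O^*(L/k)$. Thus
\begin{equation}\label{eq:lin}
\sum_q\hat\nu_q(P'_q-P_q)g=(\varphi-f)B^*g+\E[g\psi^T](\theta-\theta_0)+O^*(L/k).
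\end{equation}

\textbf{Step 4: Orthogonality.} We have $g=\tilde\psi+B(h^*-h_k)$ and $B^*\tilde\psi=0$. Hence $\|B^*g\|_{L^2(f)}\le ck^{-\beta}$. Also $\|B^*g(m)\|\le cLm^c$. Apply \eqref{eq:elem} with $a=\varphi$ and $a'=f$, and split its last sum at $D$. This gives
\[
(\varphi-f)B^*g=O^*(k^{-1/2-\beta}+L/k).
\]
Furthermore $\E[\tilde\psi\psi^T]=2\Sigma$, so $\E[g\psi^T]=2\Sigma+O(k^{-\beta})$.

Finally, $g-\tilde\psi=B(h^*-h_k)$ does not depend on $(\theta,\varphi)$ and has conditional mean $f(h^*-h_k)=0$ given $X$. By Doob's inequality, $\sum_{i\le n}(g-\tilde\psi)(X_i,J_i)=O_P(k^{1/2-\beta})$. Substituting in \eqref{eq:replace} and \eqref{eq:lin}, and using $|2n-k|\le D$, we obtain
\[
\sum_{i\le n}g'(X_i,J_i)=S_n-k\Sigma(\theta-\theta_0)+O_P(k^{1/2-\beta})+O^*(k^{1/2-\beta}+k^{1/4}).
\]
The remainder is $o_P(\sqrt k)$ once $c\epsilon<\min(\beta,\frac14)$.
\end{proof}

\subsection{Efficiency (proof of Lemma~\ref{lem:dense})}

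\begin{proof}
Boundedness follows from \eqref{eq:dom}, and clearly $fw_t=0$. Write $f^t_j=(e^{tA_{\theta_0}})_{1j}$ and $a_j=s_1\cdots s_{j-1}/(j-1)!>0$ for $j\in\cJ$. By \eqref{eq:path}, $e^{-t}a_jt^{j-1}\le f_j^t\le a_jt^{j-1}$. With \eqref{eq:dom} this gives
\[
f^t_j\le e^{t_0}(t/t_0)^{j-1}f_j^{t_0}\le c\,(t/t_0)^{j-1}f_j,\qquad0<t\le t_0 .
\]
Suppose that a nonzero $h\in L^2_0(f)$ is orthogonal to every $w_t$. Then $\sum_jh(j)f_j^t=0$ for $0<t\le t_0$. Let $m$ be the first index with $h(m)\ne0$. The terms with $j>m$ sum to $O(t^m)$, because $f|h|<\infty$. Dividing by $t^{m-1}$ and letting $t\downarrow0$ gives $h(m)a_m=0$, a contradiction.
\end{proof}

\end{document}
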